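# Which Transaction Patterns Can Narrow Graph Neural Networks Detect?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ego IDs, port numbering and reverse message passing allow a Graph Neural Network (GNN) to detect every pattern in a directed multigraph, provided that its width is unlimited. This paper determines what remains possible at limited width. We classify all connected temporal patterns, that is, directed multigraphs whose edges must occur in a prescribed order. Suppose that every account other than the egos makes its transactions consecutively, and that no two such accounts transact twice. Then constant depth and $O(\log^2 n)$ bits per message suffice on $n$-node graphs. Every other pattern requires depth times width $\Omega(n)$, even with node IDs and randomness.

We also determine how the cost on the easy side grows with the pattern. For $k$ non-ego accounts, the worst-case cost is $2^k$ up to polynomial factors, and time-respecting cycles attain it. Directed cycles without timestamps still require $\Omega(2^{k/2})$. All lower bounds are unconditional.

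## 1 Introduction

Graph neural networks (GNNs) are increasingly used to search payment data for money laundering. The data form a directed multigraph of accounts and timestamped transactions, and suspicious activity shows up as small patterns such as cycles, fans and scatter-gather structures.

Egressy et al. (2024) gave this approach a theoretical basis. Their Multi-GNN combines reverse message passing, port numbering and ego IDs. It can assign unique IDs to nodes, and can therefore detect any pattern by the universality theorem of Loukas (2020). However, that argument collects the whole neighborhood in one node state. It treats all patterns alike and does not say which ones a network of realistic width can find. Egressy et al. leave the connection between the complexity of a pattern and the performance of a GNN to future work.

Two questions arise. Firstly, which patterns remain detectable when the width is much smaller than the graph? For financial data, the answer has to account for the order of the transactions, since money must arrive before it can be passed on. Secondly, how fast must the width grow with the pattern? A launderer can add an intermediate account at little cost, so the price of one more hop matters.

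This paper answers the first question for every connected pattern with a prescribed order of transactions. It answers the second with the exact base of the exponent.

**Our contributions.** (1) We prove a dichotomy for temporal patterns with any number of egos. The product of depth and width is either $O(\log^2 n)$ or $\Omega(n)$, and the case can be read off the list of transactions. (2) We prove that time-respecting cycles through $k$ intermediate accounts cost $2^k$, up to factors polynomial in $k$ and $\log n$, for $n\ge 2^k$. (3) We prove an exponential lower bound for the untimed directed cycle task of Egressy et al., valid for arbitrary aggregation functions. (4) We apply the classification to standard laundering patterns, where the choice of ego often decides the outcome.

## 2 Related Work

The three adaptations originate with Jaume et al. (2019), Sato et al. (2019) and You et al. (2021). Ganesan (2026) determines which of them are needed for several entity resolution tasks. Bilgi and Atasu (2026) point out that port numbers break permutation equivariance, and aggregate parallel edges separately instead. These works compare architectures without restricting their width.

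Loukas (2020) introduced lower bounds on depth times width by importing results from distributed computing. Such results typically reduce from set disjointness, as in Drucker et al. (2014), and we use the same template. The known bounds for cycles do not survive the addition of an ego ID. A cycle of fixed length through a given node or edge can be found in a constant number of rounds (Fraigniaud and Olivetti 2017; Korhonen and Rybicki 2017), and the latter paper uses $O(k2^k)$ rounds for length $k$. Nerem et al. (2026) give networks with random colors and hidden dimension $\exp(O(k))$ for $k$-node trees. To our knowledge, it was not known whether message passing needs exponential dependence on $k$ for cycles through a marked node.

Our upper bound adapts the technique behind the distributed algorithms, representative families (Monien 1985). We compute these from separating sets, following Fomin et al. (2016). The main novelty of this paper lies in the lower bounds.

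Koutis and Williams (2009) use disjointness to prove a $2^k$ barrier for algebraic detection of multilinear terms in general circuits. That barrier does not cover cycles in graphs. Two recent preprints (arXiv:2612.13406 and arXiv:2612.10657) force parts of a directed path to make consistent choices by identifying vertices of selection gadgets, and obtain conditional running-time bounds. Our gadget for untimed cycles is of the same kind. Our temporal gadget spends only one pattern node per bit, which is what gives the exact base.

Temporal motifs were popularized by Paranjape et al. (2017). Madathil et al. (2026) classify the parameterized complexity of counting totally ordered patterns, and Wang and Yi (2022) study joins with comparisons. Both concern centralized running time, for which the boundary is different (Section 4.4).

## 3 Background

### 3.1 Transaction Graphs and Temporal Patterns

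A *transaction graph* is a loopless directed multigraph $G$ with at most $n$ nodes. Each edge $f$ has a timestamp $t(f)\in\{1,\dots,n^2\}$, and ties are allowed. Any larger polynomial range gives the same results.

A *temporal pattern* is a weakly connected loopless directed multigraph $M$ with an ordered edge list $e_1,\dots,e_m$ and a nonempty set $R$ of *egos*. Its other nodes are *free*. We write $k$ for the number of free nodes and $\ell=k+|R|$. For each ego of $M$, one node of $G$ carries the corresponding ego ID, and we identify the two. Node classification uses one ego, while edge classification can use two.

**Pattern Detection.** An *occurrence* of $M$ consists of an injection $\varphi:V(M)\to V(G)$ that fixes $R$, together with edges $f_1,\dots,f_m$ of $G$. If $e_p=(u,v)$, then $f_p$ must lead from $\varphi(u)$ to $\varphi(v)$, and

$$t(f_1)<t(f_2)<\dots<t(f_m).$$

A network *detects* $M$ if a designated ego $r$ outputs whether an occurrence exists. We call two edges *parallel* if they have the same tail and the same head.

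### 3.2 Multigraph Neural Networks

Each node numbers its distinct in-neighbors $1,2,\dots$, and likewise its distinct out-neighbors. An edge $f=(u,v)$ carries the *port number* that $u$ gives to $v$ and the one that $v$ gives to $u$. In a *timestamp numbering*, as used by Egressy et al., neighbors are sorted by their earliest transaction. Ties are broken arbitrarily.

Initially, the state $h(v)$ of a node is its ego ID, if it has one. The state $g(f)$ of an edge is its timestamp and its two port numbers. One layer of a *Multi-GNN* computes

$$
\begin{aligned}
g'(f)&=\mathrm{Edge}\big(g(f),h(u),h(v)\big)\quad\text{for } f=(u,v),\\
a_{in}(v)&=\bigoplus_{f \text{ into } v}\mathrm{Msg}_{in}(g'(f)),\qquad
a_{out}(v)=\bigoplus_{f\text{ out of } v}\mathrm{Msg}_{out}(g'(f)),\\
h'(v)&=\mathrm{Update}\big(h(v),a_{in}(v),a_{out}(v)\big).
\end{aligned}
$$

Here $\oplus$ is any associative and commutative operation on $W$-bit strings that has a neutral element. This covers minima, maxima and fixed-point sums, and hence also means and attention scores formed as quotients of sums. The remaining functions are arbitrary and may depend on the layer and on $n$.

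We call $W$ the *width*, so width includes precision. Following Loukas, a network with $L$ layers has *capacity* $LW$.

Our upper bounds are deterministic and work for every port numbering. Our lower bounds hold even if the network

- also receives unique node IDs and shared random bits,
- may err with probability $1/3$ on each input, and
- only has to work for timestamp numberings.

## 4 Methods

We first describe the patterns that narrow networks can detect, then show that there are no others, and finally turn to long cycles. Full proofs are given in Appendix A.

### 4.1 Sequential Patterns

Call a temporal pattern *sequential* if

1. the edges at each free node are consecutive in the list $e_1,\dots,e_m$, and
2. no two edges join the same two free nodes, in either direction.

In a sequential pattern, at most one free node links the past to the future at any moment. Partial occurrences can be stored at that node. There may be many of them, but a small representative selection is enough to keep all accounts distinct.

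**Proposition 4.1.** *Every sequential pattern is detected by a Multi-GNN with coordinatewise min aggregation, depth $O(m\ell)$ and width $O(2^k\ell^4\log^2 n)$.*

The output is exact for every port numbering. It is therefore permutation equivariant, although the hidden states are not.

### 4.2 All Other Patterns

Consider the pattern $r\to u,\ r\to v,\ u\to r$. It asks whether the ego paid someone else between paying $u$ and being repaid. Each candidate for $u$ supplies a time interval, and each candidate for $v$ supplies a time point. To match points with intervals, the ego has to learn linearly many bits. Our main theorem shows that every non-sequential pattern has such a bottleneck.

**Theorem 4.2.** *If $M$ is not sequential, then every Multi-GNN that detects $M$ has capacity $\Omega(n)$. The implied constant depends only on $M$.*

The proof places many copies of $M$ one after another in time and damages some of them. The difficulty is that pieces of different damaged copies might combine into a new occurrence, since the pattern has no labels to prevent this. The key step, Lemma A.2, finds a part of the pattern and a way to glue its copies for which such recombination is impossible.

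**Corollary 4.2.1 (Dichotomy).** *For every temporal pattern $M$, the following are equivalent:*

1. *$M$ is sequential.*
2. *$M$ can be detected with constant depth and width $O(\log^2 n)$.*
3. *$M$ can be detected with capacity $o(n)$.*

### 4.3 Cycles

The *time-respecting cycle* with $k$ intermediaries is the pattern $r\to v_1\to\dots\to v_k\to r$, with its edges in this order. It is sequential. The next theorem shows that the factor $2^k$ in Proposition 4.1 is necessary.

**Theorem 4.3.** *Let $k\ge5$ and $n\ge 2^k$. Every Multi-GNN that detects the time-respecting cycle with $k$ intermediaries has capacity $\Omega(2^k/\sqrt k)$. Capacity $2^kk^{O(1)}\log^2 n$ suffices.*

In the proof, the outgoing half of the cycle selects a binary string $x$ and the returning half selects a string $x'$. Timestamps force $x\le x'$, and distinctness of the accounts forces $x\ge x'$. Together they test equality of strings of length $k-3$.

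Without timestamps, we can test equality with two accounts per bit. This gives a bound for the cycle task in the experiments of Egressy et al.

**Theorem 4.4.** *Let $k\ge6$ and $n\ge2^{k/2+1}$. Deciding whether the ego lies on a directed cycle with exactly $k$ other nodes requires capacity $\Omega(2^{k/2})$. This holds even if every edge carries $W$ bits in each direction per layer and nodes process the received messages arbitrarily. Capacity $2^kk^{O(1)}\log^2n$ suffices.*

Taking $W=O(\log n)$ shows that this problem also needs $2^{\Omega(k)}$ rounds in the CONGEST model of distributed computing.

### 4.4 Complexity & Scope

Capacity does not follow centralized running time. The three-edge pattern of Section 4.2 can be found in near-linear time by sorting, yet it requires linear capacity. A fixed long cycle requires only polylogarithmic capacity.

The lower bounds already allow edge updates and unlimited node and edge states. Appendix A.6 extends them to virtual nodes and, in part, to other architectures. It also treats sliding time windows, which make every pattern with at least two edges hard. Theorem 4.2 does not cover infinite precision, all-pairs attention, or sequence models that read a node's transactions in time order.

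## 5 Results for Laundering Patterns

Table 1 applies the theorems to common laundering patterns. The temporal rows follow by checking the two conditions of Section 4.1.

| Pattern | Egos | Capacity |
|---|---|---|
| Fan-in, fan-out or gather-scatter, any order | hub | $O(\log^2n)$ |
| Time-respecting cycle, $k$ intermediaries | originator | $2^k$, up to $\mathrm{poly}(k,\log n)$ |
| Time-respecting cycle of length at least 3 | one intermediary | $\Omega(n)$ |
| Scatter-gather, any order in which each intermediary receives before paying | source only, or sink only | $\Omega(n)$ |
| Scatter-gather, each intermediary paying directly after receiving | source and sink | $O(\log^2 n)$ |
| Directed biclique $K_{2,2}$ | one sink | $O(\log^2n)$ for 2 orders, $\Omega(n)$ for the other 22 |
| Untimed directed cycle, $k$ other nodes | any one node | between $2^{k/2}$ and $2^k$, up to $\mathrm{poly}(k,\log n)$ |

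*Table 1: Capacity needed for laundering patterns. The pattern is fixed in rows that do not mention $k$, and $n\ge2^k$ in rows that do. Scatter-gather patterns have at least two intermediaries.*

The choice of ego changes the cost exponentially. A narrow network can recognize the account that starts a round trip. It cannot recognize an account in the middle of the same round trip from that account's ego ID alone, because the originator is then a free node that makes the first and the last transaction. Similarly, a second ego ID turns a scatter-gather pattern from hard to easy.

## 6 Conclusion

We have characterized the temporal patterns that Multi-GNNs detect with sublinear capacity. They are exactly the sequential patterns, and no pattern has an intermediate cost. Among the sequential patterns, time-respecting cycles show that each further hop essentially doubles the required capacity.

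These are worst-case statements, and networks may do better on particular data. Two problems remain open. The first is the exact base for untimed directed cycles, which we place between $\sqrt2$ and $2$. The second is a classification of patterns whose transactions are only partially ordered.

## References

- *After ETH: Subexponential parameterized algorithms for undirected paths and cycles.* 2026. arXiv:2612.13406.
- Bilgi, H. Ç.; and Atasu, K. 2026. MEGA: Message passing neural networks for multigraphs with edge attributes. *TMLR*.
- Drucker, A.; Kuhn, F.; and Oshman, R. 2014. On the power of the congested clique model. *PODC*.
- Egressy, B.; von Niederhäusern, L.; Blanuša, J.; Altman, E.; Wattenhofer, R.; and Atasu, K. 2024. Provably powerful graph neural networks for directed multigraphs. *AAAI*.
- Fomin, F. V.; Lokshtanov, D.; Panolan, F.; and Saurabh, S. 2016. Efficient computation of representative families with applications in parameterized and exact algorithms. *JACM*.
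- Fraigniaud, P.; and Olivetti, D. 2017. Distributed detection of cycles. *SPAA*.
- Ganesan, A. 2026. A tight expressivity hierarchy for GNN-based entity resolution in master data management. arXiv:2603.27154.
- Jaume, G.; et al. 2019. edGNN: A simple and powerful GNN for directed labeled graphs. arXiv preprint.
- Kalyanasundaram, B.; and Schnitger, G. 1992. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*
- Korhonen, J. H.; and Rybicki, J. 2017. Deterministic subgraph detection in broadcast CONGEST. *OPODIS*.
- Koutis, I.; and Williams, R. 2009. Limits and applications of group algebras for parameterized problems. *ICALP*.
- Loukas, A. 2020. What graph neural networks cannot learn: Depth vs width. *ICLR*.
- Madathil, J.; Meeks, K.; and Roth, M. 2026. The parameterised complexity of temporal motif counting, and a Lovász-style isomorphism theorem. arXiv:2607.08614.
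- Monien, B. 1985. How to find long paths efficiently. *Annals of Discrete Mathematics*.
- Nerem, R. R.; Black, M.; Vasileiou, A.; Morris, C.; and Wang, Y. 2026. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809.
- *On problems exactly as hard as FPT = W[1].* 2026. arXiv:2612.10657.
- Paranjape, A.; Benson, A. R.; and Leskovec, J. 2017. Motifs in temporal networks. *WSDM*.
- Razborov, A. A. 1992. On the distributional complexity of disjointness. *Theoretical Computer Science*.
- Sato, R.; Yamada, M.; and Kashima, H. 2019. Approximation ratios of graph neural networks for combinatorial problems. *NeurIPS*.
- Wang, Q.; and Yi, K. 2022. Conjunctive queries with comparisons. *SIGMOD*.
- You, J.; Gomes-Selman, J.; Ying, R.; and Leskovec, J. 2021. Identity-aware graph neural networks. *AAAI*.

## A Proofs

### A.1 Proof of Proposition 4.1

**Node IDs.** We use the labeling procedure from Theorem 4.4 of Egressy et al. (2024), which needs only min aggregation. After $\rho$ layers, it gives each node within undirected distance $\rho$ of $r$ a unique ID with at most $\rho+1$ digits in base $2n$.

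Take $\rho=\ell-1$. Since $M$ is connected, every node of every occurrence receives an ID. We ignore all nodes without one. The IDs come from a set $\mathcal D$ of size at most $(2n)^\ell$.

**Separating sets.** There are at most $(2|\mathcal D|+1)^k$ pairs of disjoint sets $X,Y\subseteq\mathcal D$ with $|X|+|Y|\le k$. A uniformly random subset of $\mathcal D$ contains $X$ and misses $Y$ with probability at least $2^{-k}$. By a union bound, some family $\mathcal U$ of $O(2^k\ell^2\log n)$ subsets contains such a set for every pair. Fix this family.

**Tables.** For $0<p<m$, let $o_p$ be the free node common to $e_p$ and $e_{p+1}$. It is unique by condition 2. If there is none, or if $p\in\{0,m\}$, let $o_p=r$. By condition 1, each free endpoint of $e_p$ either equals $o_{p-1}$ or is *new*, meaning that it lies on no earlier edge.

A *$p$-record* describes an occurrence $\varphi$ of $e_1,\dots,e_p$. It lists the last timestamp, followed by the IDs of the images of the $k_p$ free nodes seen so far. We encode it as an integer of $O(\ell^2\log n)$ bits, with the timestamp most significant. The record is *held* by the node $\varphi(o_p)$.

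Each node $z$ computes a table $T_p(z)$ with one entry for each $\chi\in\mathcal U$. The entry is either $\infty$ or a $p$-record held by $z$ whose IDs all lie in $\chi$. Initially, every entry of $T_0(r)$ is the empty record with time $0$.

In step $p$, consider each edge $f$ whose endpoints have the ego IDs required by $e_p$. In particular, endpoints that represent free nodes must not be egos. The edge does the following.

1. It reads $T_{p-1}$ at its endpoint that represents $o_{p-1}$. If $o_{p-1}=r$, the table of $r$ is first broadcast for $\rho$ layers.
2. It extends by $f$ every record that ends before $t(f)$ and avoids the endpoints of $f$ that represent new nodes.
3. For each $\chi$, it sends the least extension contained in $\chi$ to its endpoint that represents $o_p$. If $o_p=r$, these messages are instead carried to $r$ by $\rho$ further layers of minima.

The coordinatewise minimum of the received messages is $T_p$. Every finite entry is a valid record, and the depth and width are as claimed.

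**Correctness.** We prove the following by induction on $p$.

> Let $\varphi$ be a $p$-record held by $z$, and let $Y$ be a set of at most $k-k_p$ IDs that $\varphi$ avoids. Then $T_p(z)$ contains a record that avoids $Y$ and ends no later than $\varphi$.

This is clear for $p=0$. For $p>0$, let $f$ be the last edge of an occurrence described by $\varphi$. Let $\varphi'$ be its restriction to the first $p-1$ edges, held by $z'$. Let $Y'$ consist of $Y$ and the images of the new endpoints of $e_p$. Then $\varphi'$ avoids $Y'$, and $|Y'|\le k-k_{p-1}$.

By induction, $T_{p-1}(z')$ contains a record $\psi'$ that avoids $Y'$ and ends before $t(f)$. The edge $f$ extends $\psi'$ to a record $\psi$ that is held by $z$, avoids $Y$ and ends at $t(f)$. Some $\chi\in\mathcal U$ contains the IDs of $\psi$ and misses $Y$. The entry of $T_p(z)$ at $\chi$ is at most $\psi$, so it has the required properties.

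Taking $p=m$ and $Y=\emptyset$, the pattern occurs exactly when $T_m(r)$ has a finite entry. ∎

If all timestamp tests are omitted, the same network detects the untimed pattern. This proves the upper bounds in Theorems 4.3 and 4.4.

### A.2 Simulation by Two Players

In *set disjointness*, Alice holds $A\subseteq[D]$, Bob holds $B\subseteq[D]$, and they must decide whether the two sets intersect. Every protocol with shared randomness and error at most $1/3$ exchanges $\Omega(D)$ bits (Kalyanasundaram and Schnitger 1992; Razborov 1992).

**Lemma A.1.** *Let $G(A,B)$ be graphs on a fixed node set such that the target pattern occurs exactly when $A\cap B\neq\emptyset$. Suppose that*

- *each edge belongs to one player, whose edges and timestamps depend only on that player's input;*
- *each node outside a fixed set $S$ belongs to one player and meets only that player's edges;*
- *the players can learn the port numbers of their own edges by exchanging $P$ bits.*

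*Then every Multi-GNN that detects the pattern satisfies $4|S|LW+P+1=\Omega(D)$.*

*Proof.* Fix the node IDs in advance. Each player maintains the states of their own edges, their own nodes and all nodes in $S$. In each layer, a player updates their edges and sends the two partial aggregates of their messages at each node of $S$. Since $\oplus$ is associative and commutative, both players can then update $S$. This costs $4|S|W$ bits per layer. One more bit announces the output. ∎

### A.3 Rigid Intervals

Let $F$ be the undirected multigraph obtained from $M$ by deleting the egos, merging parallel edges and forgetting directions. Two opposite edges form a cycle of length two in $F$.

An *interval* $I$ is a nonempty set of consecutive edges of $M$, and a *gap* of $I$ is a position between two successive edges. A free node is *open* at a gap of $I$ if it has edges of $I$ on both sides. The interval is *crowded* if some gap has at least two open nodes.

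A set of edges is *linked* if it cannot be split into two nonempty parts with no free node in common. Every gap of a linked interval has an open node. Moreover:

> (∗) If a gap of a linked interval has exactly one open node $w$, then both sides are linked.

Indeed, each maximal linked part of one side shares a free node with the other side. That node must be $w$, so there is only one such part.

For $S\supseteq R$, two edges lie in the same *$S$-branch* if they are joined by a chain of edges in which successive edges share a node outside $S$. We will use:

> (∗∗) If $F$ is a forest, then two edges at a free node $s$ with different other endpoints lie in different $(R\cup\{s\})$-branches.

An edge between $s$ and an ego is a branch by itself. If both other endpoints are free, a chain between the two edges would close a cycle in $F$.

The *stack* of $(I,S)$ consists of any number of copies of $I$. The copies share the nodes of $S$ and are otherwise disjoint. Each copy has its own edges, timed in the order of $I$, and each copy ends before the next one begins. We call $(I,S)$ *rigid* if every occurrence of $I$ in a stack lies within one copy. As usual, occurrences fix the egos and map free nodes to non-egos.

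**Lemma A.2.** *Suppose that $M$ is not sequential, that $F$ is a forest, and that no two consecutive edges between free nodes are parallel. Then there is a rigid pair $(I,S)$ such that $|I|\ge3$, $|S\setminus R|\le1$, and $I$ meets at least two $S$-branches of $M$.*

*Proof.* Suppose that an occurrence passes from one copy to a later one at some gap. Each node open at that gap has an image that meets two different copies. Hence

> (†) at a change of copy, all open nodes are mapped injectively into $S\setminus R$.

Cut the full edge list at every gap with no open node, and call the pieces *runs*. Different runs have no free node in common.

Some run is crowded or not linked. To see this, note that a violation of condition 2 makes a run crowded. If condition 1 fails, a free node $u$ has edges before and after an edge $e$ that misses $u$. Unless their run is crowded, $u$ is the only open node at both gaps next to $e$. Then $e$ shares no free node with any other edge, and the run is not linked.

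**Case (a): some run is not linked.** Take this run as $I$, and let $S=R$. Every gap has an open node, so the pair is rigid by (†). The maximal linked parts of $I$ are distinct $R$-branches. Runs with at most two edges are linked, so $|I|\ge3$.

In the remaining cases there is a linked, crowded interval. Let $I$ be a shortest one. By our assumptions, two consecutive edges never join the same two free nodes. Hence $|I|\ge3$.

**Case (b): every gap of $I$ has at least two open nodes.** By (†), the pair $(I,R\cup\{s\})$ is rigid for every free node $s$. The first edge of $I$ joins two free nodes $u$ and $v$, and the second edge does not join these two nodes. Since $I$ is linked, some edge of $I$ contains exactly one of $u,v$. Call that node $s$. By (∗∗), $I$ meets two branches.

**Case (c): some gap of $I$ has exactly one open node $w$.** Let $I_1$ and $I_2$ be the two sides of this gap. Their only common free node is $w$. Both are linked by (∗), so neither is crowded, by the minimality of $I$.

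Some other gap has two open nodes in $I$. The claim is unchanged if the edge order is reversed, so we may assume that this gap lies inside $I_1$. Only one node is open there with respect to $I_1$. The additional open node must be $w$, and $w$ has no edge of $I_1$ after this gap.

Let $e$ be the last edge of $I_1$ at $w$, and let $C$ be the nonempty part of $I_1$ after $e$. Every gap of $I_1$ has exactly one open node with respect to $I_1$, so $\{e\}\cup C$ is linked by (∗). Since $C$ misses $w$, the other endpoint $v$ of $e$ is free and occurs in $C$.

The interval $\{e\}\cup C\cup I_2$ is linked. It is also crowded, because $v$ and $w$ are both open after $e$. By minimality it equals $I$, so

$$I_1=\{e\}\cup C.$$

Let $S=R\cup\{v\}$. By (∗∗), $e$ and an edge of $C$ at $v$ lie in different branches. It remains to prove rigidity.

We first show that the gap between $I_1$ and $I_2$ is the only gap of $I$ with a single open node. At a gap inside $I_1$, the node $w$ is open in addition to the node that is open with respect to $I_1$. Suppose that a gap inside $I_2$ had a single open node. The part of $I$ before it would be linked by (∗), so it would contain an edge of $I_2$ at $w$. That part would then be crowded and shorter than $I$, which is impossible.

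By (†), an occurrence $\varphi$ that uses more than one copy therefore maps $I_1$ into a single copy and has $\varphi(w)=v$. Identify that copy with $I$.

The free nodes of $I_1$ other than $w$ are mapped outside $S$. These nodes link all edges of $I_1$, because $w$ lies on only one of them. The sets $C$ and $\{e\}\cup I_2$ have no common node outside $S$, so the image of $I_1$ lies entirely in one of these two sets.

It cannot lie in $C$, because $|I_1|=|C|+1$. So it lies in $\{e\}\cup I_2$, where $e$ is the only edge at $v$. The image of $e$ meets $\varphi(w)=v$, so $e$ is mapped to itself. Occurrences preserve tails and heads, which gives $\varphi(w)=w\ne v$. This contradiction proves rigidity. ∎

### A.4 Proof of Theorem 4.2

Let $n$ be large and let $N=\lfloor(n-|R|)/k\rfloor$. Each construction consists of copies of $M$, and each copy has its own edges.

Two of the cases use the *block schedule* for an interval $I=\{e_i,\dots,e_j\}$ and copies $c=1,\dots,D$. It gives the edge $e_p$ of copy $c$ the timestamp

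$$
\begin{cases}
p & \text{if } p<i,\\
p+(c-1)|I| & \text{if } i\le p\le j,\\
p+(D-1)|I| & \text{if } p>j.
\end{cases}
$$

There are only $i-1$ timestamps before the copies of $I$ and only $m-j$ after them. Every occurrence of $M$ therefore maps $I$ into the union of the copies of $I$.

The first two cases use the *grid at a free node $v$*. Its nodes are the egos, nodes $v^\alpha$ for $\alpha\in[N]$, and nodes $z^\beta$ for $\beta\in[N]$ and every other free node $z$. For each pair $(\alpha,\beta)$ there is one copy of $M$ on the egos, $v^\alpha$ and the nodes $z^\beta$. Here $D=N^2$, and $S$ is the set of all nodes.

**Case 1: $F$ has a cycle.** Choose a node $v$ on the cycle, and let $e_p$ and $e_q$ represent the two cycle edges at $v$. They are not parallel. Take the grid at $v$, and give every copy of $e_s$ the timestamp $s$. In copy $(\alpha,\beta)$, delete $e_p$ unless $(\alpha,\beta)\in A$, and delete $e_q$ unless $(\alpha,\beta)\in B$.

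There are only $m$ timestamps, so an occurrence maps each edge to a copy of itself. It maps $v$ to some $v^\alpha$. The rest of the cycle is connected and avoids $v$, so its images share one index $\beta$. The occurrence thus uses both $e_p$ and $e_q$ from copy $(\alpha,\beta)$, and $(\alpha,\beta)\in A\cap B$. Conversely, any common element of $A$ and $B$ gives an intact copy.

Bob owns all copies of $e_q$ and of the edges parallel to it, and Alice owns the rest. Each timestamp and each ordered pair of nodes then has a single owner. For each node, direction and timestamp, the owner announces how many neighbors are first contacted at that time. This lets both players compute their ports in a timestamp numbering, with $P=O(mn\log n)$. Lemma A.1 gives $LW=\Omega(n)$.

**Case 2: $e_i$ and $e_{i+1}$ are parallel edges between free nodes.** Take the grid at one of their endpoints, with the block schedule for $I=\{e_i,e_{i+1}\}$. Bob owns the copies of $e_{i+1}$ and Alice owns the rest. If $c\notin A$, Alice increases the timestamp of $e_i$ in copy $c$ by one. If $c\notin B$, Bob deletes $e_{i+1}$ from copy $c$.

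Different copies of $I$ lie on different pairs of nodes, so an occurrence maps $I$ into one copy $c$. That copy has two edges of $I$ with distinct timestamps exactly when $c\in A\cap B$, in which case it is intact.

The modifications change neither the adjacency relation nor the order in which neighbors are first contacted. One fixed timestamp numbering is therefore valid for all inputs, and $P=0$. Lemma A.1 gives $LW=\Omega(n)$.

**Case 3: neither of the above.** Take $(I,S)$ from Lemma A.2. Glue $D=N$ copies of $M$ along $S$ and apply the block schedule for $I$. Choose $e_p,e_q\in I$ in different $S$-branches, and a third edge $e_o\in I$. Bob owns all copies of the branch of $e_q$, and Alice owns the rest. Only nodes of $S$ meet edges of both players.

If $c\notin A$, Alice moves the timestamp of $e_p$ in copy $c$ one unit toward the timestamp of $e_o$ in that copy. If $c\notin B$, Bob does the same with $e_q$. These moves have two properties.

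- *No two edges swap order.* A swap would require two adjacent edges to move toward each other, and $e_o$ would then lie strictly between them.
- *Any move creates a tie within its copy of $I$.* A moved edge nearest to $e_o$ lands on the timestamp of an edge that has not moved.

By the first property, every occurrence in the modified graph is an occurrence in the unmodified graph. By rigidity, it maps $I$ into a single copy $c$. That copy needs $|I|$ distinct timestamps, so $c\in A\cap B$ by the second property. Conversely, every $c\in A\cap B$ gives an intact copy of $M$.

The first property also shows that a timestamp numbering of the unmodified graph stays valid, so $P=0$. Since $|S|\le|R|+1$, Lemma A.1 gives $LW=\Omega(n)$.

In all three cases, the graph has at most $n$ nodes and its timestamps are at most $n^2$. ∎

### A.5 Proofs of Theorems 4.3 and 4.4

The upper bounds were proved in Appendix A.1.

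**Proof of Theorem 4.3.** Let $d=k-3$, $d_0=\lceil d/2\rceil$ and $d_1=\lfloor d/2\rfloor$. Let $\mathcal X$ be the set of binary strings with $d_0$ zeros and $d_1$ ones. Its size is $N=\binom d{d_1}=\Theta(2^k/\sqrt k)$. Write $\mathrm{rk}(x)\in[N]$ for the lexicographic rank of $x\in\mathcal X$.

The graph has the ego $r$, a node $u_z$ for each binary string $z$ of length less than $d$, nodes $a_x$ and $b_x$ for $x\in\mathcal X$, and nodes $y_1,\dots,y_N$. This is at most $4\cdot2^d\le n$ nodes. For $\sigma\in\{0,1\}$, define

$$Z_\sigma(x)=\{u_z: z\sigma\text{ is a prefix of }x\}.$$

Then $|Z_\sigma(x)|=d_\sigma$, and $Z_0(x)$ and $Z_1(x)$ are disjoint. If $x<x'$ and $z$ is their longest common prefix, then

$$u_z\in Z_0(x)\cap Z_1(x').\tag{1}$$

Given $A,B\subseteq\mathcal X\times[N]$, we add three groups of edges.

- *Early edges.* For each $x$, add a path from $r$ through $Z_0(x)$ to $a_x$, visiting the prefixes by increasing length. Its timestamps are $1,\dots,d_0+1$.
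- *Middle edges.* For $(x,j)\in A$, add $a_x\to y_j$ at time $d_0+2\,\mathrm{rk}(x)$. For $(x,j)\in B$, add $y_j\to b_x$ at time $d_0+2\,\mathrm{rk}(x)+1$.
- *Late edges.* For each $x$, add a path from $b_x$ through $Z_1(x)$ to $r$, visiting the prefixes by decreasing length. It uses the $d_1+1$ timestamps that follow $d_0+2N+1$.

All early edges into $u_z$ have the same tail. It is obtained by cutting $z$ just before its last zero, and it is $r$ if $z$ has no zero. Every early path from $r$ to $a_x$ therefore passes through exactly $Z_0(x)$. In the same way, all late edges out of $u_z$ have the same head, so every late path from $b_{x'}$ to $r$ passes through exactly $Z_1(x')$.

If $(x,j)\in A\cap B$, the early and late paths of $x$ together with $y_j$ form a time-respecting cycle with $d+3=k$ intermediaries.

Conversely, an occurrence has $d+4$ edges. Its timestamps strictly increase, so at most $d_0+1$ of its edges are early and at most $d_1+1$ are late. Its middle edges form a directed path, so there are at most two of them. All three bounds must be attained.

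The occurrence thus consists of an early path to some $a_x$, edges $a_x\to y_j\to b_{x'}$, and a late path back to $r$. The middle timestamps give $x\le x'$. The nodes of the cycle are distinct, so (1) excludes $x<x'$. Hence $x=x'$ and $(x,j)\in A\cap B$.

Bob owns the edges $y_j\to b_x$ and Alice owns the rest. Let $S$ consist of the $2N$ nodes $y_j$ and $b_x$. At every node, all incoming edges have one owner and all outgoing edges have one owner, so $P=0$. Lemma A.1 with $D=N^2$ gives $LW=\Omega(N)$. ∎

**Proof of Theorem 4.4.** First let $k$ be even. Put $d=k/2-2$ and $N=2^d$. For a nonempty string $z$, let $\bar z$ be $z$ with its last bit flipped. For the empty string, let $\bar\varepsilon=\varepsilon$.

Create a node $u_z$ at *level* $|z|$ for each binary string of length at most $d$, with $u_\varepsilon=r$. For $|z|<d$ and $\sigma\in\{0,1\}$, add the edges

$$u_z\to u_{z\sigma}\qquad\text{and}\qquad u_{z\sigma}\to u_{\bar z}.$$

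For $j\in[N]$ and $x\in\{0,1\}^d$, add new nodes with edges $y_j\to y'_j$ and $b_x\to b'_x\to u_{\bar x}$. Finally, add $u_x\to y_j$ for $(x,j)\in A$ and $y'_j\to b_x$ for $(x,j)\in B$. These edges form *detours* of length five from level $d$ back to level $d$.

A cycle without a detour changes level by one at every step, so its length is even. A cycle through $r$ of odd length $k+1=2d+5$ must therefore use a detour. It needs at least $d$ edges to reach its first detour and at least $d$ edges to return from its last. So it descends directly to some $u_x$, takes one detour through some $y_j$ and $b_{x'}$, and ascends directly to $r$.

The descent visits $u_z$ for all nonempty prefixes $z$ of $x$. The ascent visits $u_{\bar z}$ for all nonempty prefixes $z$ of $x'$. These two sets are disjoint if $x=x'$. Otherwise they meet at the first level where $x$ and $x'$ differ. The required cycle thus exists exactly when $A\cap B\ne\emptyset$.

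Bob simulates the nodes $y'_j$ and $b_x$, and Alice simulates all other nodes. Only the $2N$ fixed edges $y_j\to y'_j$ and $b_x\to b'_x$ join the two sides, and their port numbers do not depend on the inputs. Forwarding all messages on these edges simulates arbitrary aggregation with $O(NLW)$ bits. Hence $LW=\Omega(N)$. For the model of Section 3.2, Lemma A.1 gives the same bound: Bob owns the edges $y'_j\to b_x$, the set $S$ consists of all $y'_j$ and $b_x$, and $P=0$.

For odd $k$, use the construction for $k-1$ and route all edges out of $r$ through one new node. If a connected network is required, add a sink with edges from $r$ and from every $y_j$. The graph has at most $8N\le2^{k/2+1}$ nodes. ∎

### A.6 Other Architectures and Time Windows

**Virtual nodes.** A virtual node that aggregates with $\oplus$ is one more element of $S$ in Lemma A.1. All lower bounds for Multi-GNNs remain valid.

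**Global attention.** In the two cycle constructions, we may put every node in $S$. Both players then know all node states, so any global operation on these states needs no communication. The resulting bounds are $\Omega(2^k/k)$ for Theorem 4.3 and $\Omega(2^{k/2})$ for Theorem 4.4.

**Neighbor-aware aggregation.** Suppose that parallel edges are aggregated first, as in Bilgi and Atasu (2026), again by an associative and commutative $W$-bit operation. In Case 1 of Appendix A.4 and in the cycle constructions, parallel edges have the same owner. In Case 3, they can have different owners only between nodes of $S$, which costs $O(|S|^2W)$ more bits per layer. So the cycle bounds persist, and Theorem 4.2 persists for all patterns without parallel edges between free nodes.

**Sliding windows.** Suppose that $m\ge2$ and that an occurrence must also satisfy $t(f_m)-t(f_1)\le\delta$, where $\delta$ is part of the input. Take $\delta=m$ and place $n$ copies of $M$ on the same $\ell$ nodes, giving $e_p$ in copy $c$ the timestamp $2mc+p$. Alice deletes $e_1$ from copy $c$ unless $c\in A$. Bob owns the copies of $e_2$ and deletes them unless $c\in B$.

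No window meets two copies, so an occurrence exists exactly when $A\cap B\ne\emptyset$. The players agree on ports by exchanging the earliest timestamps of all pairs, which takes $O(\ell^2\log n)$ bits. Lemma A.1 gives capacity $\Omega(n)$.
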